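\documentclass[11pt]{article}
\usepackage{amsmath,amsfonts,amsthm,natbib}
\usepackage[margin=1.1in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}

\newcommand{\I}{\mathcal{I}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\R}{\mathcal{R}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\co}{\mathbb{T}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\Bit}{B^{\mathrm{it}}}
\newcommand{\Bt}{\widetilde{B}}
\newcommand{\Bh}{\widehat{B}}
\newcommand{\eps}{\varepsilon}

\title{Worst-case error rates of fast approximations to iterative permutation bounds for the false discovery proportion}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The iterative method of Hemerik, Solari and Goeman gives permutation-based $(1-\alpha)$-confidence bounds for the false discovery proportion, but searches through exponentially many subsets of the hypotheses rejected at a cut-off $s$. We determine how much confidence must be given up, in the worst case, to obtain equally small bounds at $s$ in polynomial time. The results cover the Simes-type and SAM versions of the method, applied with a full group of transformations whose size may grow. The lower bounds rest on a complexity assumption, which holds unless NP has circuits of subexponential size. Every polynomial-time procedure that is never worse than the iterative method has worst-case error rate one. If it may be worse by a fixed factor larger than one, the error rate is at least $\min(1,\alpha+s)$. For permutation \emph{p}-values this is sharp, whatever the factor. Without any complexity assumption, we also show that the published approximation of the iterative method is not valid. In the Gaussian simulation model used to assess it, with a large effect size and many hypotheses, it fails with probability above $0.999$.
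\end{abstract}

\section{Introduction}

A long list of rejected hypotheses is more useful if it comes with an upper confidence bound for its false discovery proportion (FDP). Permutations make it possible to adapt such a bound to the unknown dependence in the data. \citet{meinshausen} used them to construct bounds that hold for all \emph{p}-value cut-offs simultaneously. \citet{hsg} generalized this single-step method and improved it by iteration. Once some of the hypotheses rejected at a cut-off $s$ are known to be false, they need no longer contribute to the permutation distribution. Since only their number is known, the iterative method tries every subset of that size.

This search is infeasible for large problems, and the existing remedies are of two kinds. The first gives up the proof of validity. The approximation method of \citet{hsg} tries only a random sample of the subsets. Those authors point out that it might be anti-conservative, although they saw no sign of this in simulations, and \citet{andreella} have applied it to brain imaging data. The second kind keeps validity but may lose power. Examples are the step-down method of \citet{bnr} and, for sum tests, the branch-and-bound algorithm of \citet{vesely} when it is stopped early. One would like a fast procedure that gives up neither.

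Admissible FDP bounds are closed testing procedures \citep{goemansolari,ghs}, and some optimal bounds are known to be NP-hard to compute \citep{bnr,cluster}. Hardness of computing one particular bound does not settle our question, however, since a different valid procedure might be both faster and more powerful. We need lower bounds for all fast procedures, like those known for sparse principal component detection \citep{berthet} and adaptive data analysis \citep{hardt}.

We prove three such bounds. They hold for Simes-type candidate envelopes on any set of cut-offs below one, and for Significance Analysis of Microarrays (SAM) as developed by \citet{sam}. They concern the worst case over testing problems, with a full group of transformations whose size may grow.
\begin{enumerate}
\item Unless $\mathrm{NP}=\mathrm{RP}$, a polynomial-time procedure with error rate $\alpha$ sometimes reports an FDP bound near one where the iterative method reports a bound near zero.
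\item A polynomial-time procedure whose bound is at most a constant times the iterative bound has error rate at least $\min(1,\alpha+s)$.
\item A polynomial-time procedure whose bound never exceeds the iterative bound has error rate one, however small $\alpha$ and $s$ are.
\end{enumerate}
The last two statements use the circuit version of a hardness theorem of \citet{khot}. The third implies that the approximation method cannot be repaired by choosing its subsets more cleverly.

For permutation \emph{p}-values, the value $\alpha+s$ is sharp. At the cut-off $s$ it can be approached with any factor larger than one. For the usual candidate envelopes on cut-offs bounded away from zero, it is approached simultaneously by large multiples of the approximation method.

Section \ref{seciter} recalls the methods. The lower bounds are proved in Section \ref{seclower} and the matching upper bounds in Section \ref{secupper}. Section \ref{secgauss} contains a Gaussian counterexample to the validity of the approximation method.

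\section{Iterative method}\label{seciter}

\subsection{Setting and notation}

Consider data $X$ and hypotheses $H_1,\dots,H_m$ with \emph{p}-values $P_i(X)$. Let $\N$ index the true hypotheses. Let $G=\{g_1,\dots,g_w\}$ be a group of transformations of the data, with $g_1$ the identity. All its elements are used, except in Section \ref{secgauss}. We refer to $j$ as a row and to $i$ as a column of the matrix with entries $P_i(g_jX)$.

Fix a set $\co\subseteq[0,1)$ of cut-offs and rational numbers $\alpha,s\in(0,1)$ with $s\in\co$. For $\I\subseteq\{1,\dots,m\}$, put
$$R^j_\I(t)=\#\{i\in\I:P_i(g_jX)\le t\},\qquad \R(t)=\{i:P_i(X)\le t\}.$$
Write $R(t)=\#\R(t)$ and $V(t)=R^1_\N(t)$, so that the FDP is $V(t)/R(t)$ when $R(t)>0$. When the argument of $R^j_\I$, $\R$, $R$ or $V$ is omitted, it is $s$.

\begin{assumption}\label{asinv}
The joint distribution of $(P_i(gX):i\in\N,\,g\in G)$ is unchanged if $X$ is replaced by $hX$, for any $h\in G$.
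\end{assumption}

\begin{assumption}\label{asvalid}
For all data and all $i$, at most $sw$ rows $j$ satisfy $P_i(g_jX)\le s$.
\end{assumption}

Assumption \ref{asvalid} holds for permutation \emph{p}-values. The iterative method does not need it, and imposing it makes our lower bounds stronger.

\subsection{Exact method}

For each $m$, let $\mathbb{B}$ be a fixed, totally ordered family of non-decreasing maps $\co\to\{0,\dots,m\}$, the candidate envelopes. We require that every value in $\{0,\dots,m\}$ occurs as $B(s)$ for some $B\in\mathbb{B}$. This holds for the Simes-type family with shift $\delta\ge0$,
\begin{equation}\label{simes}
B^\lambda(t)=\#\{1\le i\le m:i\lambda-\delta\le t\},\qquad\lambda\ge0,
\end{equation}
and for SAM, where $\co=\{s\}$ and all values are candidates. It excludes the family that gives the fast max\emph{T} method of \citet{westfall}.

Let $B_\I$ be the smallest $B\in\mathbb{B}$ such that at least $(1-\alpha)w$ rows satisfy $R^j_\I(t)\le B(t)$ for all $t\in\co$. We assume that this minimum exists. It is non-decreasing in $\I$. The iterative method starts from the single-step envelope $B^0=B_{\{1,\dots,m\}}$ and computes
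\begin{equation}\label{iter}
B^{i+1}=\max\big\{B_{\K^c}:\K\subseteq\R,\ \#\K=[R-B^i(s)]^+\big\},
\end{equation}
where $\K^c=\{1,\dots,m\}\setminus\K$. \citet{hsg} show that this sequence decreases to a limit $\Bit$ in finitely many steps. They also show that under Assumption \ref{asinv}, with probability at least $1-\alpha$, $V(t)\le\Bit(t)$ for all $t\in\co$.

The limit can be described without the recursion.

\begin{definition}
A set $\K\subseteq\R$ is \emph{feasible} if $B_{\K^c}(s)\ge R-\#\K$. Row $j$ \emph{supports} $\K$ if $R^j_{\K^c}\ge R-\#\K$. The set $\K$ is \emph{supported} if more than $\alpha w$ rows support it.
\end{definition}

\begin{lemma}\label{lemfeas}
The envelope $\Bit$ is the maximum of $B_{\K^c}$ over all feasible $\K$. The maximum is attained by a feasible set with $R-\#\K=\min\{R,\Bit(s)\}$. Every supported set $\K$ is feasible, and hence satisfies $R-\#\K\le\Bit(s)$.
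\end{lemma}

\begin{proof}
At convergence, \eqref{iter} gives $\Bit=B_{\K^c}$ for a set of size $[R-\Bit(s)]^+$, and this set is feasible. Conversely, let $\K$ be feasible. We have $B^0\ge B_{\K^c}$. If $B^i\ge B_{\K^c}$, then $[R-B^i(s)]^+\le\#\K$. A subset of $\K$ therefore occurs in \eqref{iter}, so that $B^{i+1}\ge B_{\K^c}$. Thus $\Bit\ge B_{\K^c}$. Finally, at most $\alpha w$ rows have $R^j_{\K^c}>B_{\K^c}(s)$, so a supported set is feasible.
\end{proof}

\subsection{Approximation method and other fast procedures}

The approximation method starts from $\Bh^0=B^0$. It computes $\Bh^{i+1}$ from $\Bh^i$ as in \eqref{iter}, but maximizes only over a number of uniformly drawn sets $\K$. We let it stop as soon as $\Bh^{i+1}(s)\ge\Bh^i(s)$, which takes at most $m+1$ steps, and return $\Bh=\Bh^{i+1}$. The last maximizing set is then feasible, so that
\begin{equation}\label{sandwich}
B_{\R^c}\le\Bh\le\Bit.
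\end{equation}
This remains true if the sets are chosen by any other rule.

\begin{definition}
A \emph{fast procedure} is a possibly randomized algorithm that computes bounds $\Bt(t)$, $t\in\co$, in time polynomial in $wm$, given the matrix of \emph{p}-values. Its \emph{error rate} is the supremum of
$$\Pb\Big(\bigcup_{t\in\co}\{V(t)>\Bt(t)\}\Big)$$
over all testing problems that satisfy Assumptions \ref{asinv} and \ref{asvalid}.
\end{definition}

An inequality between $\Bt$ and $\Bit$ is understood to hold for all data and all outcomes of the randomization.

\section{Lower bounds}\label{seclower}

\subsection{A case-control design}

All three lower bounds use the same design, and only involve errors at the cut-off $s$. The data are a binary $w\times m$ matrix $X$, which the procedure may inspect in full. The first row belongs to a case and the other rows to controls. Hypothesis $H_i$ says that the entries of column $i$ are exchangeable. The group consists of the cyclic shifts of the rows, where $g_j$ moves row $j$ to the top.

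We set $P_i=s$ if $X_{1i}=1$ and column $i$ has at most $sw$ ones, and $P_i=1$ otherwise. This is the \emph{p}-value of Fisher's one-sided exact test, rounded up to $s$ or $1$. It satisfies Assumption \ref{asvalid}. Using all $w!$ permutations of the rows would give the same envelopes. If no column has more than $sw$ ones, then $R^j_\I$ is the number of ones of row $j$ in the columns $\I$.

\begin{lemma}\label{lemcert}
In the case-control design the following hold.
\begin{enumerate}
\item[(a)] If $b\in\{0,\dots,m\}$ and at most $\alpha w$ rows have $R^j_\I>b$, then $B_\I(s)\le b$.
\item[(b)] If $0<v\le R$ and no $\K\subseteq\R$ with $R-\#\K\ge v$ is supported, then $\Bit(s)<v$.
\end{enumerate}
\end{lemma}

\begin{proof}
On $\co$, the function $R^j_\I(t)$ is zero below $s$ and constant from $s$ onwards. A candidate with $B(s)=b$ thus lies above it whenever $R^j_\I\le b$, which gives (a). If $\K$ is not supported, then $R-\#\K\ge1$, and (a) with $b=R-\#\K-1$ shows that $\K$ is not feasible. So the maximizing set of Lemma \ref{lemfeas} is supported. Under the condition of (b) this gives $\min\{R,\Bit(s)\}<v\le R$.
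\end{proof}

Let $M$ be a binary $w\times m$ matrix with column sums at most $sw$. Write $M[j,Z]$ for the data obtained by setting the columns in $Z$ to zero, putting row $j$ first, and putting the other rows in random order.

\begin{lemma}\label{lemerase}
For each $j$, let $Z_j$ be a set of columns in which row $j$ of $M$ is zero. Let $X=M[J,Z_J]$, with $J$ uniform on the rows. Then Assumption \ref{asinv} holds, and $H_i$ is true for every $i\notin\bigcup_jZ_j$.
\end{lemma}

\begin{proof}
The columns outside $\bigcup_jZ_j$, together with the zero columns of $M$, undergo a common uniform permutation. They are thus jointly exchangeable. Any other column $i$ has average $f>0$ in $M$. Its first entry in $X$ has expectation $f$, while its average in $X$ has expectation $f\,\Pb(i\notin Z_J)<f$. Hence $H_i$ is false.
\end{proof}

Each proof below turns an instance of a hard decision problem into data. For a no-instance the iterative bound is small, so an accurate procedure must report a small bound. For a yes-instance the data arise from a model with many false positives, so a procedure with a low error rate must sometimes report a large bound. A procedure with both properties therefore solves the problem.

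\subsection{Procedures with the nominal error rate}

We use the following result of \citet[Section 1 and Lemmas 4.2 and 4.3 of the arXiv version]{dinur}. For every $\gamma>0$ there is an $r$ such that it is NP-hard to distinguish between two kinds of $r$-uniform hypergraphs on $\nu$ vertices. In a yes-instance, some set of at least $(1-\gamma)\nu$ vertices contains no edge. In a no-instance, every set of at least $\gamma\nu$ vertices contains an edge.

\begin{theorem}\label{thmnominal}
Suppose $\mathrm{NP}\ne\mathrm{RP}$ and let $0<\eps<1/2$. For every fast procedure with error rate at most $\alpha$, there are data with $R>0$ for which
$$\Bit(s)/R\le\eps,\qquad\text{while}\qquad\Bt(s)/R\ge1-\eps$$
with positive probability.
\end{theorem}

\begin{proof}
Suppose there are no such data. Put $\gamma=\eps/2$, and take a hypergraph with $\nu\ge2r$ vertices and $e\ge1$ edges. Choose the smallest $w\ge e/\min(\alpha,s)$ for which $\alpha w$ has fractional part at most $\alpha$. Then $w=O(e)$, and $h=\lfloor\alpha w\rfloor+1$ satisfies $h-\alpha w\ge1-\alpha$.

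The matrix $M$ has a column for each vertex. It has a row for each edge, with ones at the vertices outside that edge. It also has $h-e$ \emph{heavy} rows. Each of these has ones in $F=\lceil\nu/\eps\rceil$ additional columns of its own. The remaining $w-h$ rows are zero. All column sums are at most $e\le sw$.

For each edge $a$ and vertex $x\in a$, run the procedure independently on $M[a,\{x\}]$. For these data $R=\nu-r$. Accept if some run gives $\Bt(s)\ge(1-\eps)R$.

Consider a no-instance, and let $\I=\R\setminus\K$ have at least $\gamma\nu$ elements. Then $\I$ contains an edge. The row of that edge has $\#\I-r$ ones in $\I$. It has at most $r-1$ other ones in $\K^c$, since column $x$ was set to zero. So this row does not support $\K$, and neither do the zero rows. At most $h-1\le\alpha w$ rows remain. Lemma \ref{lemcert}(b) gives $\Bit(s)<\gamma\nu\le\eps R$, so we never accept.

Consider a yes-instance, with an edge-free set $S$ of size at least $(1-\gamma)\nu$. For each edge $a$ choose $x_a\in a\setminus S$. Apply Lemma \ref{lemerase} with $Z_a=\{x_a\}$, and with $Z_j=\emptyset$ for the other rows. If $J$ is heavy, then $V=R=F$. Moreover $\Bit(s)\le\nu\le\eps R$ by Lemma \ref{lemcert}(a), since only heavy rows have more than $\nu$ ones. The procedure then makes an error. If $J=a$, then $V\ge R-\gamma\nu\ge(1-\eps)R$.

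Let $p_a$ be the probability that the run on $M[a,\{x_a\}]$ accepts. The error probability is at least $(h-\sum_ap_a)/w$, so that $\sum_ap_a\ge1-\alpha$. We thus accept with probability at least $1-\exp(\alpha-1)$. This implies $\mathrm{NP}=\mathrm{RP}$.
\end{proof}

\subsection{Procedures within a constant factor}

To find out by how much the error rate must exceed $\alpha$, we use the \emph{bipartite expansion problem} with parameter $\gamma\in(0,1/2)$. An instance is a bipartite graph with vertex classes $W$ and $U$, of sizes $\nu$ and $u$, together with an integer $1\le k\le\nu$. Write $\Gamma(S)\subseteq U$ for the set of neighbours of $S\subseteq W$. In a yes-instance there is a \emph{witness}, that is, a set $S$ with $\#S=k$ and $\#\Gamma(S)\le\gamma u$. In a no-instance, every $S$ with $\#S\ge\gamma k$ has $\#\Gamma(S)\ge(1-\gamma)u$.

\citet{khot} prove that, for every $\gamma$, no polynomial-time algorithm distinguishes these cases unless $\mathrm{NP}\subseteq\bigcap_{\eps>0}\mathrm{DTIME}(2^{n^\eps})$. We assume the corresponding statement for circuits.

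\begin{assumption}\label{ashard}
For no $\gamma\in(0,1/2)$ is the bipartite expansion problem solved by circuits of polynomial size.
\end{assumption}

By the reduction of Khot and Saket, this can fail only if NP has circuits of size $2^{O(n^\eps)}$ for every $\eps>0$. The assumption also rules out randomized polynomial-time algorithms with bounded error \citep[Chapter 7]{arorabarak}.

\begin{theorem}\label{thmfactor}
Let Assumption \ref{ashard} hold and let $C\ge1$. Every fast procedure with $\Bt(s)\le C\{\Bit(s)+1\}$ has error rate at least $\min(1,\alpha+s)$. This remains true if the error rate is taken only over case-control data with independent subjects and identically distributed controls.
\end{theorem}

\begin{proof}
Put $\sigma=\min(s,1-\alpha)$, and suppose that the error rate is at most $\alpha+\sigma-\eps$, with $\eps>0$. Take a positive rational $\gamma\le\min\{\eps/8,\,1/(2C),\,\sigma/2,\,\alpha/3\}$. Instances with $k<2C$ can be solved by enumeration, so let $k\ge2C$.

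There is a column for each element of $W$. In addition there are $\lceil2/s\rceil$ groups of $F=\lfloor C(\nu+1)\rfloor+1$ columns. Define a distribution $Q$ on types of rows as follows.
\begin{itemize}
\item With probability $\sigma-\gamma$, draw $y\in U$ uniformly. A row of type $y$ has ones exactly at the elements of $W$ not adjacent to $y$.
\item With probability $\alpha-2\gamma$, draw a group uniformly. The row has ones exactly in that group, and is called heavy.
\item Otherwise the row is zero.
\end{itemize}
Each entry equals one with probability at most $s-\gamma$.

Draw $w-1$ controls independently from $Q$. Let $E$ be the event that, for every set $A$ of types, at most $\{Q(A)+\gamma\}w-1$ controls have their type in $A$. There are $2^{u+O(1)}$ such sets. By Hoeffding's inequality we can thus choose $w=O(u)$ with $\Pb(E)\ge1-\gamma$. On $E$ all column sums are at most $sw$, whatever the row of the case is.

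Let $X^*$ consist of these controls and a case with ones exactly on $W$. Let $p$ be the probability that $\Bt(s)\ge k$ for the data $X^*$.

Consider a no-instance, and suppose $E$ holds. Then $\R=W$. If $\I=W\setminus\K$ has at least $\gamma k$ elements, a control can support $\K$ only if it is heavy or has a type $y\notin\Gamma(\I)$. These types have probability at most $\alpha-\gamma$. Including the case, at most $\alpha w$ rows support $\K$. Lemma \ref{lemcert}(b) gives $\Bit(s)<\gamma k$, so that $\Bt(s)<C(\gamma k+1)\le k$. Hence $p\le\gamma$.

Consider a yes-instance with witness $S$. Draw the case independently from $Q$, but if it has a type $y\notin\Gamma(S)$, set all its entries in $W$ to one. The columns that this never changes are jointly independent and identically distributed over the subjects. They include $S$ and all the groups. In every other column the case has a larger mean than the controls, so that the hypothesis is false. Thus Assumption \ref{asinv} holds.

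If the case is heavy and $E$ holds, then $V=F$, and at most $\alpha w$ rows have more than $\nu$ ones. So $\Bit(s)\le\nu$, and the procedure makes an error. With probability at least $(\sigma-\gamma)(1-\gamma)$ the case has a type $y\notin\Gamma(S)$. The data are then distributed as $X^*$, and $V\ge k$ on $E$. The error probability is therefore at least
$$(\alpha-2\gamma)(1-\gamma)+(\sigma-\gamma)(1-\gamma)[1-\gamma-p]^+\ \ge\ \alpha+\sigma-6\gamma-p.$$
It follows that $p\ge\eps-6\gamma\ge2\gamma$.

We can simulate $X^*$ without knowing a witness. A constant number of independent runs thus distinguishes the two kinds of instance with bounded error, contrary to Assumption \ref{ashard}.
\end{proof}

\subsection{Procedures that are never worse}

In the previous proof, the difficult data have probability at most $s$. To make almost all data difficult, we divide the rows into layers and hide a separate instance in each layer. The data for one layer then depend on witnesses for the other layers. These witnesses are built into the circuit, by a covering argument of the kind used by \citet{ko} and \citet{amir}.

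\begin{theorem}\label{thmone}
Under Assumption \ref{ashard}, every fast procedure with $\Bt(s)\le\Bit(s)$ has error rate one.
\end{theorem}

\begin{proof}
Suppose that the error rate is at most $1-\eps$, with $\eps>0$. Fix an integer $L$, a prime $q$ and a number $\gamma$ whose reciprocal is an integer, such that
$$1/L\le\min(\alpha,s)/2,\qquad q\ge1/s,\qquad L\gamma\le\min(\alpha,s,\eps)/4.$$
A vertex of $W$ with more than $\gamma u$ neighbours belongs to no witness. We delete such vertices, and answer no if fewer than $k$ remain. It then suffices to construct a circuit for each value of $(u,\nu,k)$.

\emph{Step 1: the matrix.} Let $\Gamma_1,\dots,\Gamma_L$ be instances with these parameters. The rows of $M$ are the triples $(l,y,z)\in\{1,\dots,L\}\times U\times\mathbb{F}_q^r$, where $\mathbb{F}_q$ is the field with $q$ elements and $r$ is chosen below. We number the rows $1,\dots,w$ and call $l$ the layer. There are two kinds of columns.

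\emph{Block} $l$ contains $d_l=2q\gamma^{-2}(4L\nu)^l$ identical columns for each $x\in W$. Such a column has a one in row $(l',y,z)$ exactly if
$$l'=l,\qquad\text{or}\qquad l'>l\ \text{ and }\ y\in\Gamma_l(\{x\}).$$
Its sum is at most $(1/L+\gamma)w\le sw$. The blocks below $l$ together have at most $d_l/4$ columns. Also $L\le d_l/4$.

The \emph{filler} columns serve to adjust the row sums. Let $\Delta$ be $L$ plus the number of block columns. For a row $j$ in layer $l$, put
$$c_j=(\text{number of ones of row $j$ in the blocks})-kd_l+L-l,$$
so that $0\le c_j\le\Delta$. The affine hyperplanes of $\mathbb{F}_q^r$ fall into $D=(q^r-1)/(q-1)$ parallel classes, which we number modulo $D$. Choose the smallest $r$ with $D\ge8q\Delta/\gamma^2$.

There is one filler for each hyperplane. Row $j=(l,y,z)$ \emph{skips} the $c_j$ classes numbered $(j-1)\Delta+1,\dots,(j-1)\Delta+c_j$. It has a one in a filler exactly if $z$ lies on the hyperplane and the class is not skipped. A filler has at most $w/q\le sw$ ones. Row $j$ has $D-c_j$ ones in the fillers, so that
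\begin{equation}\label{rowsum}
\text{each row in layer $l$ has $v_l+kd_l$ ones, where $v_l=D-L+l$.}
\end{equation}
The size of $M$ is polynomial in $u$ and $\nu$.

We need the following property of the fillers:
\begin{equation}\label{cover}
\text{if $2q/\gamma$ fillers have a one in a common row, at most $\gamma w$ rows are zero on all of them.}
\end{equation}
Indeed, their hyperplanes share a point, so no two are parallel. The events that a uniform $z$ lies on them are thus pairwise independent, each with probability $1/q$. By Chebyshev's inequality, $z$ lies on none of them with probability at most $\gamma/2$. Further, each class is skipped by at most $\lceil w\Delta/D\rceil\le2w\Delta/D\le\gamma^2w/(4q)$ rows. Skipping therefore affects at most $\gamma w/2$ rows, which proves \eqref{cover}.

\emph{Step 2: a test.} Suppose we are given a row $J=(l,y,z)$, and yes-instances $\Gamma_{l'}$ with witnesses $S_{l'}$ for all $l'\ne l$. We test the remaining instance $\Gamma_l$ as follows. Let $Z$ consist of the columns of block $l'$ that belong to $S_{l'}$, for all $l'\ne l$. Call $J$ \emph{clean} if $y\notin\Gamma_{l'}(S_{l'})$ for all $l'<l$. A clean row is zero on $Z$. The test accepts if $J$ is clean and the procedure returns $\Bt(s)\ge v_l$ on $M[J,Z]$.

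\emph{Step 3: no-instances are never accepted.} Let $\Gamma_l$ be a no-instance and let $J$ be clean. By \eqref{rowsum}, $R=v_l+kd_l$. After $Z$ is set to zero, a row in a layer $l'\ne l$ has at most $v_{l'}$ ones.

Take $\K\subseteq\R$ with $R-\#\K\ge v_l$. Rows in lower layers have fewer than $v_l$ ones and do not support $\K$. Rows in higher layers have at most $v_l+L-1$ ones. If $\#\K\le kd_l-L$, they do not support $\K$ either.

Otherwise $\#\K\ge3kd_l/4$. The set $\K$ contains no columns from higher blocks, and at most $d_l/4$ from lower blocks. Hence it contains at least $kd_l/4$ columns from block $l$, or at least $kd_l/4$ fillers. From these we form $L$ disjoint groups of $\gamma kd_l$ columns.

For each group, at most $\gamma w$ rows in higher layers are zero on the whole group. For fillers this follows from \eqref{cover}, since they have a one in row $J$ and $\gamma kd_l\ge2q/\gamma$. For block $l$ it follows from the definition of a no-instance, since the group involves at least $\gamma k$ vertices. So, with at most $L\gamma w$ exceptions, a row in a higher layer has at least $L$ ones in $\K$. It then has fewer than $v_l$ ones in $\K^c$.

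In either case at most $(1/L+L\gamma)w\le\alpha w$ rows support $\K$. Lemma \ref{lemcert}(b) gives $\Bt(s)\le\Bit(s)<v_l$.

\emph{Step 4: yes-instances are often accepted.} Let all $L$ instances be yes-instances with given witnesses. Apply Lemma \ref{lemerase}, taking for $Z_j$ the set $Z$ of Step 2 if $j$ is clean, and $Z_j=\emptyset$ otherwise. Suppose $J$ is clean and lies in layer $l$. The only rejected hypotheses that can be false are the $kd_l$ that belong to $S_l$ in block $l$. Thus $V\ge v_l$.

By assumption $\Pb(\Bt(s)\ge V)\ge\eps$. The row $J$ fails to be clean with probability at most $L\gamma\le\eps/4$. So the test with a uniform $J$ accepts with probability at least $\eps/2$.

\emph{Step 5: the circuit.} Fix a witness for every yes-instance, and let $\mathcal{Y}$ be any non-empty set of yes-instances. Draw $\Gamma_1,\dots,\Gamma_L$ independently and uniformly from $\mathcal{Y}$, and draw $J$ uniformly. A \emph{hint} consists of $J$, the instances and witnesses outside the layer $l$ of $J$, and all randomness used by the test. Given the hint, $\Gamma_l$ is uniform on $\mathcal{Y}$. By Step 4, some hint makes the test accept at least a fraction $\eps/2$ of $\mathcal{Y}$.

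Start with all yes-instances, choose such a hint, remove the accepted instances and repeat. There are at most $2^{u\nu}$ instances, so none are left after $O(u\nu/\eps)$ rounds. Now consider the circuit that runs the test with each chosen hint, and accepts if one of the tests does. It has polynomial size and accepts every yes-instance. By Step 3 it rejects every no-instance. This contradicts Assumption \ref{ashard}.
\end{proof}

By \eqref{sandwich}, Theorem \ref{thmone} applies to every polynomial-time version of the approximation method, whether its subsets are found by sampling, greedy search or linear programming. All three theorems also hold if $\Bit$ is replaced by any smaller envelope.

\section{Upper bounds}\label{secupper}

\subsection{A single cut-off}

We now show that the error rate in Theorem \ref{thmfactor} can be approached with every factor $C>1$. The algorithm enumerates small samples of columns and solves a linear program for each, following the exhaustive sampling technique of \citet{akk}. The existence of a good sample is Maurey's argument \citep{pisier}.

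\begin{theorem}\label{thmupper}
For all $C>1$ and $\eps>0$, a deterministic polynomial-time algorithm computes a number $\Bt(s)\le C\Bit(s)$ with $\Pb(V>\Bt(s))\le\alpha+s+\eps$, for every problem satisfying Assumptions \ref{asinv} and \ref{asvalid}.
\end{theorem}

\begin{proof}
We may take $C$ and $\eps$ rational. Put $\beta=\alpha+s+\eps$. If $\beta\ge1$, return zero. Otherwise choose rational $\theta\in(1/C,1)$ and $\rho\in(0,1/3)$ with $s/(1-3\rho)\le s+\eps/2$, and set
$$\eta=\min\{(1-\theta)\rho/3,\ \theta-1/C,\ \eps/6\},\qquad r=\lceil\eta^{-4}\rceil.$$
Let $A$ be the $w\times R$ matrix of the indicators of $P_i(g_jX)\le s$, $i\in\R$. Put $a_j=R^j_{\R^c}$.

Consider the integers $1\le v\le R$. If $v<4\eta^{-3}$, accept $v$ when some supported $\K$ has $R-\#\K=v$. Accept a larger $v$ when there are an average $y$ of $r$ columns of $A$, with repetitions allowed, and a vector $x\in[0,1]^R$ with sum $v$, such that
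\begin{equation}\label{lp}
\sum_{j=1}^w\big|(Ax)_j/v-y_j\big|\le\eta^2w,\qquad
\#\{j:a_j/v+y_j\ge1-\eta\}>(\beta-\eta)w.
\end{equation}
Return the largest accepted $v$, or zero if there is none. There are at most $m^r$ choices of $y$, and for each the existence of $x$ is a linear program. The running time is thus polynomial. Note that the first condition in \eqref{lp} implies $|(Ax)_j/v-y_j|\le\eta$ for all but at most $\eta w$ rows.

We first bound the error probability. By Assumption \ref{asinv}, with probability at least $1-\beta$, more than $\beta w$ rows satisfy $R^j_\N\ge V$. Suppose this holds and $V\ge1$. The set $\R\setminus\N$ is supported, so $V$ is accepted if $V<4\eta^{-3}$. Otherwise let $x$ be the indicator of $\R\cap\N$, and let $y$ average $r$ independent uniform draws from these columns. Each $|(Ax)_j/V-y_j|$ has expectation at most $r^{-1/2}\le\eta^2$, so some $y$ satisfies the first condition. The second follows from $a_j+(Ax)_j\ge R^j_\N$. Hence $\Bt(s)\ge V$.

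It remains to show that every accepted $v$ is at most $C\Bit(s)$. For $v<4\eta^{-3}$ this follows from Lemma \ref{lemfeas}. For larger $v$, more than $(\beta-2\eta)w$ rows satisfy
\begin{equation}\label{near}
a_j+(Ax)_j\ge(1-2\eta)v.
\end{equation}
Those with $a_j<\rho v$ have $(Ax)_j>(1-3\rho)v$. Assumption \ref{asvalid} gives $\sum_j(Ax)_j\le swv$, so there are at most $(s+\eps/2)w$ of them. Consequently more than $(\alpha+\eta)w$ rows satisfy both \eqref{near} and $a_j\ge\rho v$. Call these rows good.

Form $\I\subseteq\R$ by including each $i$ independently with probability $\theta x_i$. For a good row, $a_j+R^j_\I-\#\I$ has variance at most $v$ and expectation
$$a_j-\theta\{v-(Ax)_j\}\ge(1-\theta)a_j-2\eta v\ge\eta v.$$
It is therefore negative with probability at most $1/(\eta^2v)\le\eta/4$. With probability at least $3/4$, it is negative for at most $\eta w$ good rows. Likewise $\#\I\ge(\theta-\eta)v\ge v/C$ with probability at least $3/4$. For a set $\I$ with both properties, $\R\setminus\I$ is supported. Lemma \ref{lemfeas} gives $\Bit(s)\ge v/C$.
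\end{proof}

Together with Theorems \ref{thmfactor} and \ref{thmone}, this determines the trade-off between accuracy and confidence for SAM.

\begin{corollary}
Let $\co=\{s\}$, and let $e(C)$ be the infimum of the error rates of the fast procedures with $\Bt(s)\le C\Bit(s)$. Under Assumption \ref{ashard},
$$e(C)=\begin{cases}1,&\text{if }C=1,\\ \min(1,\alpha+s),&\text{if }C>1.\end{cases}$$
\end{corollary}

\subsection{Simultaneous bounds}

Suppose there is a constant $\kappa$ such that
\begin{equation}\label{regular}
B(t')\le\kappa\{B(t)+1\}\qquad\text{for all }B\in\mathbb{B}\text{ and }t,t'\in\co.
\end{equation}
For the family \eqref{simes} on $\co=[a,b]$, with $a+\delta>0$, we can take $\kappa=(b+\delta)/(a+\delta)$.

\begin{theorem}\label{thminflate}
Let Assumptions \ref{asinv} and \ref{asvalid} and condition \eqref{regular} hold. For every $C>3$, the approximation method satisfies
$$\Pb\Big(\bigcup_{t\in\co}\big\{V(t)>C\kappa(\Bh(t)+1)\big\}\Big)\le\alpha+\frac{s}{1-3/C}.$$
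\end{theorem}

\begin{proof}
There are finitely many \emph{p}-values, so we can choose $t^*\in\co$ at which all counts $R^j_\N(t)$ are maximal. Put
$$S_j=\{i\in\N:P_i(g_jX)\le t^*\},\qquad D_j=\{i\in\N:P_i(g_jX)\le s\}\subseteq S_j.$$
Call a row $J$ bad if at most $\alpha w$ rows $j$ satisfy $\#(S_j\setminus D_J)\ge\#S_J/C$.

On the event in the theorem, \eqref{sandwich} and \eqref{regular} give $\#S_1/C>B_{\R^c}(t^*)$. Since $\#(S_j\setminus D_1)\le R^j_{\R^c}(t^*)$, row 1 is then bad. By Assumption \ref{asinv}, all rows are equally likely to be bad. It thus suffices to bound the fraction of bad rows.

Suppose that more than $\alpha w$ rows are bad. Let $J_0$ minimize $\#S_J$ among them, and put $v=\#S_{J_0}$, which is positive. All but at most $\alpha w$ of the bad rows $J$ satisfy
\begin{equation}\label{inside}
\#(S_J\setminus D_{J_0})<v/C.
\end{equation}
Take such a row $J$. Then $\#S_J<2v$. Since $J$ is bad and more than $\alpha w$ rows are bad, some bad row $j$ has $\#(S_j\setminus D_J)<2v/C$. As $\#S_j\ge v$, we obtain $\#D_J>(1-2/C)v$. By \eqref{inside},
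$$\#(D_J\cap D_{J_0})>(1-3/C)v.$$
By Assumption \ref{asvalid}, the sum of the left-hand side over all rows is at most $swv$. So at most $sw/(1-3/C)$ bad rows satisfy \eqref{inside}.
\end{proof}

Since $\Bh\le\Bit$, the procedure $C\kappa(\Bh+1)$ is of the type considered in Theorem \ref{thmfactor}. Its error rate approaches the lower bound as $C$ grows. The proof of Theorem \ref{thminflate} does not use the random subsets, and applies equally to $B_{\R^c}$.

\section{The approximation method for Gaussian data}\label{secgauss}

The data in Section \ref{seclower} were designed to defeat every fast procedure. The approximation method itself already fails in the simulation model of \citet[Section 4 of the arXiv version]{hsg}, once the effect size and the number of hypotheses are increased.

In that model $X$ is a $20\times m$ matrix of normal variables. We take the case of independent entries with variance one. In one fifth of the columns the first ten entries have mean $\mu$, and all other means are zero. The two halves of each column are compared by a two-sided Student t-test. The identity and $99$ independent random permutations are used. Further, $\alpha=0.1$, $\co=[0.001,0.01]$ and $s=0.005$, and the candidates are \eqref{simes} with $\delta=0.001$. The original simulations had $\mu=1.5$ and $m\le1000$.

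\begin{proposition}\label{propgauss}
There is a $c>0$ such that the following holds for every sufficiently large fixed $\mu$. If the approximation method draws at most $e^{cm}$ subsets in total, then
$$\liminf_{m\to\infty}\Pb\big(V(0.01)>\Bh^i(0.01)\text{ at every step }i\ge1\big)>0.999.$$
\end{proposition}

\begin{proof}
Call a permutation mild if it keeps between three and seven of the first ten subjects in the first group. A random permutation is not mild with probability $4252/184756$. The probability that fewer than $90$ of the $99$ are mild is thus at most $\binom{99}{10}(4252/184756)^{10}<0.001$. Condition on a draw with at least $90$ mild permutations. We show that the error probability then tends to one.

The t-test rejects when the absolute sample correlation between a column and the group labels exceeds a critical value. This value is about $0.56$ at cut-off $0.01$, and about $0.60$ at cut-off $s$. A centred and normalized null column is uniform on a sphere. For any two unit vectors, some point of the sphere has absolute inner product at least $1/\sqrt2$ with both. Hence there is an $\eta\in(0,0.001]$ such that, for every permutation, the original and permuted \emph{p}-values of a null column are both at most $s$ with probability at least $\eta$.

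For a false hypothesis, the absolute correlation with the original labels tends to one as $\mu\to\infty$. After a mild permutation it tends to at most $0.4$. Take $\mu$ so large that the original \emph{p}-value is at most $s$ with probability at least $1/2$, while each mildly permuted \emph{p}-value is at most $0.01$ with probability at most $\eta/10$.

Put $n=\#\N=4m/5$ and $D_j=\{i\in\R:P_i(g_jX)\le s\}$. By the law of large numbers and the Glivenko--Cantelli theorem, with probability tending to one,
$$R\ge n/9,\quad V(0.01)\ge n(0.01-\eta/8),\quad\#D_j\ge0.9\eta n,\quad R^j_{\{1,\dots,m\}}(t)\le n(t+\eta/8)$$
for all mild $j$ and all $t\in\co$. Condition on such data. The candidate with $\lambda=1/n$ lies above all mild rows, so that $\Bh^i(s)\le B^0(s)\le0.006n\le R/10$ at every step.

Given the earlier steps, each sampled $\K$ is therefore a uniform subset of $\R$ of a fixed size of at least $0.9R$. The expectation of $\#(\K\cap D_j)$ is at least $0.81\eta n$. The inequality of \citet{hoeffding} for sampling without replacement gives
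$$\Pb\big(\#(\K\cap D_j)<\eta n/2\big)\le\exp\{-2(0.31\eta n)^2/m\}\le\exp(-\eta^2m/10).$$
Take $c=\eta^2/20$. With probability tending to one, all sampled $\K$ and all mild $j$ then satisfy
$$R^j_{\K^c}(t)\le\begin{cases}n(t+\eta/8),&\text{if }t<s,\\ n(t-3\eta/8),&\text{if }t\ge s.\end{cases}$$

These bounds lie below the line $\ell(t)=n(0.01-\eta/4)(t+0.001)/0.011$. Indeed, $\ell(t)-nt$ is decreasing, exceeds $n\eta/8$ at $s$, and equals $-n\eta/4$ at $0.01$. The function $\lfloor\ell\rfloor$ is a candidate envelope. So every sampled $\K$ has
$$B_{\K^c}(0.01)\le n(0.01-\eta/4)<V(0.01).$$
\end{proof}

The reason for the failure is simple. A random $\K$ removes most of the false positives. The hypotheses kept in their place are mostly strong signals, which are rarely rejected after permutation. The relative violation established by the proof is small, and the required $m$ may be very large.

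\section{Discussion}

The exhaustive search in the iterative method cannot be replaced by a polynomial-time computation without a statistical cost. Under our complexity assumptions, a fast procedure that keeps the error rate $\alpha$ must on some data lose almost all the discoveries that the iterative method certifies. A fast procedure that never loses any has no worst-case confidence level at all.

For permutation \emph{p}-values there is a cheap compromise. A slightly larger bound at $s$ can be computed in polynomial time with an error rate close to $\alpha+s$, which is $0.105$ for the parameters of Section \ref{secgauss}. The exponent in Theorem \ref{thmupper} and the factor in Theorem \ref{thminflate} are too large for routine use. Their purpose is to show that the lower bound is sharp. Both theorems also give a reason to keep $s$ small when the iterative method is approximated.

Our lower bounds require $w$ to grow. For SAM with fixed $w$ there are only $2^w$ patterns of rejections per hypothesis, and enumeration takes time polynomial in $m$. The bounds also use a design with a single case, and Theorems \ref{thmnominal} and \ref{thmone} let the non-null columns depend on the null columns across subjects, as Assumption \ref{asinv} permits. We do not know whether fast procedures can do better for balanced t-tests on independent subjects. The best simultaneous error rate for factors close to one also remains open.

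\end{document}
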